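# TIGHT BOUNDS FOR ONLINE CLUSTERING WITH STOCHASTIC ARRIVALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online k-clustering in which neither centers nor assignments can be revised. The input is random, and the algorithm has a prediction of its expected optimal cost. A recent paper obtains competitive ratio $O(1/\epsilon^2)$ in this model with $(1+\epsilon)k$ centers in expectation, for both k-center and k-median. We determine the optimal ratio for both objectives, up to absolute constants, for all $k\ge2$ and $\epsilon\le1/2$. For k-center it is $\Theta(1/\epsilon)$. For k-median on exchangeable streams of known length it is
$$\Theta\left(\log\frac1\epsilon+\frac1{\epsilon\log k}\right).$$
For large k, this is exponentially better than the $O(1/\epsilon)$ that follows from the sharp analysis of Meyerson's algorithm. The $\log k$ comes from the problem of counting unseen species: our algorithm uses a short prefix to forecast how many centers the whole stream will need. Knowing the stream length is necessary for a logarithmic ratio, since every algorithm without it has ratio $\Omega(1/\sqrt\epsilon)$.

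## 1 INTRODUCTION

In online k-center and k-median, each arriving point must either become a center or join an existing one. When cluster labels feed other systems, these decisions should be final. Under adversarial arrivals, final decisions and a budget of k centers rule out any bounded competitive ratio (Liberty et al., 2016).

The paper *Online Clustering with Stochastic Arrivals* (Anonymous, 2027) shows that random inputs avoid this obstacle. Its algorithms receive a prediction $\widehat\mu$ of the expected optimal cost $\mu$. If the prediction is correct, they open $(1+\epsilon)k$ centers and pay $O(\mu/\epsilon^2)$ in expectation. The k-center result allows any input distribution, and the k-median result allows any exchangeable one. That paper also proves that extra centers are needed, but does not say how the ratio must grow as $\epsilon$ shrinks. We address three questions:

1. **The Optimal Tradeoff:** What is the best ratio achievable with $(1+\epsilon)k$ centers?
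2. **The Role of k:** Does the problem get easier when there are many clusters?
3. **The Role of the Horizon:** Does it help to know the number of arrivals n?

### 1.1 Our Contributions

We give matching upper and lower bounds for both objectives. The upper bounds allow an arbitrary prediction and open at most $(1+\epsilon\mu/\widehat\mu)k$ centers in expectation. The lower bounds hold for randomized algorithms that know $\mu$, n and the metric space.

**k-Center.** For this objective, it is enough to retune the guess-and-double algorithm of Anonymous (2027).

**Theorem 1** (Informal k-center). *For all $k\ge2$ and $0<\epsilon\le1/2$, the optimal ratio with $(1+\epsilon)k$ expected centers, given $\mu$, is $\Theta(1/\epsilon)$. The upper bound holds for all distributions, and the lower bound holds for exchangeable ones.*

**k-Median.** Our main result requires a new algorithm.

**Theorem 2** (Informal k-median). *For all $k\ge2$ and $0<\epsilon\le1/2$, the optimal ratio on exchangeable distributions with $(1+\epsilon)k$ expected centers, given $\mu$ and n, is $\Theta\big(\log\frac1\epsilon+\frac1{\epsilon\log k}\big)$.*

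The upper bounds are Theorems 3 and 4, and the lower bounds are Theorem 13.

To explain the difficulty, suppose an algorithm charges itself a price F per center. It then opens $k+O(\mathrm{OPT}/F)$ centers and pays $O(\mathrm{OPT}+kF)$, which leads to ratio $O(1/\epsilon)$. The term $kF$ is paid by optimal clusters that never get a center. When there are many such clusters, either OPT is large or much of the center budget is going unused. In the second case the price should be lowered, and early.

To recognize this case, we must predict how many distinct clusters are still to come. We use an opening rule whose expected number of centers is a well-behaved polynomial in the sampling rate, in every metric space. This polynomial can be extrapolated from roughly a $1/\log k$ fraction of the stream, and the lower bound shows that no much smaller fraction suffices.

**Discussion.** Once $\log k\ge1/\epsilon$, the k-median ratio is $\Theta(\log(1/\epsilon))$, so the two objectives are exponentially far apart. The gain over $O(1/\epsilon)$ is asymptotic, and our constants are large. The k-median algorithm runs in polynomial time, but not in the $O(nk)$ time of Anonymous (2027). Unlike theirs, it also uses n. Theorem 13(c) shows that without n the ratio is $\Omega(1/\sqrt\epsilon)$ for every $k\ge2$.

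### 1.2 Related Work

**Random-Order Facility Location.** The k-median algorithm of Anonymous (2027) adapts that of Meyerson (2001). Kaplan et al. (2023, Corollary 3.3 and Lemmas 3.4–3.5) show that at price F, Meyerson's opening probabilities sum to at most $k+2\,\mathrm{OPT}/F$ in expectation. Taking $F=2\mu/(\epsilon k)$ gives ratio $2+2/\epsilon$. We regard this implicit bound as the previous state of the art.

The closest algorithm to ours is that of Huang & Jiang (2026), who also assume n is known. They use a distance threshold that grows linearly with time. They analyze each cluster through its first arrival and the exponential tail of that arrival's time. We use both ideas. Their objective places no limit on the number of centers.

**Consistent and Bicriteria Clustering.** Liberty et al. (2016) make final decisions using a polylogarithmic factor more centers. Moseley et al. (2024) keep k clusters, given an upper bound on the optimum, with a ratio exponential in k. Hess et al. (2021) select $O(k\log^2k)$ centers in random order, but assign points in hindsight. Offline, distance sampling with $(1+\epsilon)k$ centers has ratio $O(\log(1/\epsilon))$ (Makarychev et al., 2020; Kaplan & Naori, 2026), but it needs the whole input.

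**Unseen Species.** Predicting the number of unseen species goes back to Good & Toulmin (1956). Its logarithmic prediction range is established in Valiant & Valiant (2011), Orlitsky et al. (2016) and Wu & Yang (2018). Polyanskiy & Wu (2019) study it with complex analysis. Our forecast is a metric analogue of these estimators. One of our lower bounds uses the moment-matching method of this literature, with the explicit weights of Špalek (2008).

## 2 MODEL AND PRELIMINARIES

We use the model of Anonymous (2027). A sequence X of n points of a finite metric space $(\mathcal X,d)$ is drawn from an unknown distribution $\mathcal D$ and revealed point by point. Each arrival is either added to the center set C or assigned permanently to a current center. Our algorithms always choose the nearest one.

The cost is the largest assignment distance for k-center, and the sum of the assignment distances for k-median. We write OPT for the best offline cost with k centers, and $\mu=\mathbb E[\mathrm{OPT}]$. All results hold whether offline centers are taken from X or from $\mathcal X$.

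For $\alpha,\beta\ge1$, an algorithm is *$(\alpha,\beta)$-competitive* if $\mathbb E[\mathrm{Cost}]\le\alpha\mu$ and $\mathbb E|C|\le\beta k$. A distribution is *exchangeable* if it is invariant under permutations of the sequence. In that case the order is uniformly random given the multiset of points. We assume $k\ge2$ and $\widehat\mu>0$, and write $a_+=\max(a,0)$ and $d(x,\emptyset)=\infty$.

## 3 OPTIMAL ONLINE k-CENTER

**Theorem 3.** *For every $\epsilon>0$ and every distribution, Algorithm 1 is $(\alpha,\beta)$-competitive for k-center with $\alpha=4+\frac2\epsilon\cdot\frac{\widehat\mu}\mu$ and $\beta=1+\epsilon\frac\mu{\widehat\mu}$.*

> **Algorithm 1: Online k-Center**
>
> Set $R_0=2\widehat\mu/\epsilon$ and open the first point. Open each later point x if and only if $d(x,C)>2^\ell R_0$, where $\ell=\lceil|C|/k\rceil-1$.

*Proof of Theorem 3.* Consider the final value of $\ell$. If $\ell\ge1$, the $k+1$ centers numbered $k(\ell-1)+1,\dots,k\ell+1$ are pairwise more than $2^{\ell-1}R_0$ apart. Two of them share an optimal cluster, so $\ell\le2^{\ell-1}<2\,\mathrm{OPT}/R_0$. In all cases, therefore,
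$$|C|\le k(\ell+1)\le k(1+2\,\mathrm{OPT}/R_0),\qquad \mathrm{Cost}\le2^\ell R_0\le R_0+4\,\mathrm{OPT}.$$
Taking expectations proves the theorem. □

## 4 OPTIMAL ONLINE k-MEDIAN

This section proves the main upper bound. Proofs not given here are in Appendix C.

**Theorem 4.** *For every $\epsilon\in(0,1/2]$ there is a polynomial-time online algorithm that, given $\widehat\mu$ and n, is $(\alpha,\beta)$-competitive for k-median on every exchangeable distribution, where*
$$\alpha=O\Big(\log\frac1\epsilon\Big)+O\Big(1+\frac1{\epsilon\log k}\Big)\frac{\widehat\mu}\mu,\qquad \beta=1+\epsilon\frac\mu{\widehat\mu}.$$

We condition on the multiset P of arrivals and treat copies as distinct points. The algorithm draws n uniform numbers from $(0,1)$ and gives the i-th smallest to the i-th arrival. The resulting *times* $t_x$, $x\in P$, are independent and uniform. Let $\sigma=k^{-0.05}$. The points of $S=\{x:t_x\le\sigma\}$ are *early*, and the others are *late*.

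**Definition 5.** *A point y covers x at speed $g>0$ if $t_y<t_x$ and at least one of the following holds:*

1. *$d(x,y)\le g(t_x-t_y)$;*
2. *y is early, x is late, and $d(x,y)\le2gt_x$.*

*The uncovered points are the seeds at speed g. We write $R(g)$ for the set of seeds and $N(g)=|R(g)|$.*

The first condition grows a ball from each point at a random start time, as in Miller et al. (2013). The second stops any single late point from having a large effect on $N(g)$. Speed plays the role of price: lowering g enlarges $R(g)$. Whether $x\in R(g)$ is known as soon as x arrives.

**Forecasting.** Give each point an independent *shadow time* $t'_x$, uniform on $(\sigma,1)$. For $q\in[0,1]$, the *q-sample* consists of the late points with $t_x\le\sigma+(1-\sigma)q$. Let $Y(q,g)$ count the points x of the q-sample such that $d(x,S)>2gt'_x$ and no other y in the q-sample has $d(x,y)\le g(t'_x-t'_y)$. These are the late seeds in a replay of the sample. We extrapolate to $q=1$ with the following lemma.

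**Lemma 6.** *For every $p\in(0,1]$ and integer $L\ge1$, there are explicit $q_1,\dots,q_L\in(0,p]$ and reals $\lambda_1,\dots,\lambda_L$ with $\sum_i|\lambda_i|\le22^L$ such that the following holds. If a polynomial $f(q)=q\sum_{b\ge0}w_b(1-q)^b$ has all $w_b\ge0$ and is nondecreasing on $[0,1]$, then*
$$\Big|f(1)-\sum_i\lambda_if(q_i)\Big|\le100e^{-Lp/3}f(1).$$

The algorithm has parameters $F>0$ and $\delta=2^{-J}$, where J is an integer and
$$1000/\ln k\le\delta\le\delta_0.\tag{1}$$
Here $\delta_0$ is a sufficiently small absolute constant. Condition (1) makes k as large as we need, and gives $1/\delta\le\ln k$. With $L=\lfloor(\ln k)/31\rfloor$, we then have $L\delta\ge30$, $22^L\le k^{0.1}$ and $\sigma\le\delta$.

Set $T_0=0$, and define *checkpoints* $T_j=\sigma+(1-\sigma)j\delta$ for $1\le j\le J$. They satisfy $T_j-T_{j-1}\le2\delta$ and $T_j\le(j+1)\delta\le1/4$. Take $q_{ji},\lambda_{ji}$ from Lemma 6 with $p=j\delta$. At time $T_j$ the algorithm can compute the forecast
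$$\widehat N_j(g)=|R(g)\cap S|+\sum_{i=1}^L\lambda_{ji}Y(q_{ji},g).$$
This is a right-continuous step function of g with $O(nL)$ steps.

**Claims.** When the speed drops, some past points become seeds, and it is too late to open them. Each such seed c receives a *claim*, which lets it open one nearby future point. The claim's radius grows at rate $h_c$, where we set $h_x=3Ft_x$ for every point x.

> **Algorithm 2: Online k-Median**
>
> Start at speed $g_0=F$.
>
> **At checkpoint $T_j$, unless the speed is frozen:**
> 1. Let the new speed $g_j$ be the least $g\in[\delta F,g_{j-1}]$ with $\widehat N_j(g)\le(1-4^{-j})k$. If there is none, set $g_j=g_{j-1}$.
> 2. Give each past point $c\in R(g_j)\setminus R(g_{j-1})$ a claim with start time $a_c=T_j$.
> 3. If $g_j\le2^j\delta F$, freeze the speed.
>
> **When x arrives:**
> 1. Discharge every outstanding claim c with $d(x,c)\le h_c(t_x-a_c)$.
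> 2. Open x if it discharged a claim or is a seed at the current speed. Otherwise assign it to the nearest center.
>
> **Cap:** Once k centers outside $R(F)$ are open, suppress all further openings outside $R(F)$. Speeds and claims evolve as before.

Since $2^J\delta F=F$, the speed freezes at some checkpoint $j^*\le J$. The next lemma gives the guarantee for a fixed set of points.

**Lemma 7.** *Let a fixed multiset P arrive in random order, and let $F>0$.*

*(a) Opening exactly $R(F)$ gives $\mathbb E(|C|-k)_+\le4\,\mathrm{OPT}/F$ and $\mathbb E[\mathrm{Cost}]\le2\,\mathrm{OPT}+3kF$.*

*(b) Under (1), Algorithm 2 gives $\mathbb E(|C|-k)_+\le5\,\mathrm{OPT}/F$ and $\mathbb E[\mathrm{Cost}]=O(J\cdot\mathrm{OPT}+\delta kF)$.*

We first deduce the theorem.

*Proof of Theorem 4.* Set $F=5\widehat\mu/(\epsilon k)$, and let $\delta$ be the least power of two that is at least $\max(\epsilon,1000/\ln k)$. If $\delta\le\delta_0$, run Algorithm 2, for which $J\le\log_2(1/\epsilon)$. Otherwise open exactly $R(F)$; in this case $kF=O(\delta kF)$. In both cases, averaging Lemma 7 over P gives
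$$\mathbb E|C|\le k+\epsilon k\mu/\widehat\mu,\qquad \mathbb E[\mathrm{Cost}]=O\big(\mu\log(1/\epsilon)+\widehat\mu\,\delta/\epsilon\big).$$
Finally, $\delta/\epsilon=O(1+1/(\epsilon\log k))$. □

### 4.1 Establishing Lemma 7

Fix an optimal solution, and let $r_x$ be the distance that x pays in it. The *leader* $y_K$ of an optimal cluster K is its first arrival, and $\tau_K$ is the leader's time. Define
$$\Delta=\sum_K\sum_{x\in K}d(x,y_K),\qquad \xi_K=|K|\tau_K,\qquad \Xi_j=\sum_K(\xi_K-2j)_+ .$$
The leader is uniform in K, and $\Pr[\xi_K>a]\le e^{-a}$. Hence
$$\mathbb E\Delta\le2\,\mathrm{OPT},\qquad \mathbb E\,\Xi_j\le4^{-j}k,\qquad \mathbb E\,\Xi_0^2\le2k^2.\tag{2}$$

List each cluster in a fixed order of nondecreasing $r_x$. If x is not first in its list, let $\bar t_x$ be the earliest time among the points listed before it. Call such a point *g-noisy* if $|t_x-\bar t_x|<2r_x/g$. Let $Z(g)$ count the g-noisy points, and let $U(g)$ count the clusters whose leader is not in $R(g)$. The next lemma shows that, up to noise, each such cluster leaves one center of the budget unused.

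**Lemma 8.** *The following hold for every $g>0$.*

*(a) Every x has a seed $c\in R(g)$ with $t_c\le t_x$ and $d(x,c)\le3gt_x$.*

*(b) $N(g)+U(g)\le k+Z(g)$.*

*(c) $\mathbb EZ(g)\le4\,\mathrm{OPT}/g$. Moreover, $Z^*=\sup_{g\in[\delta F,F]}gZ(g)$ satisfies $\mathbb EZ^*\le14\,\mathrm{OPT}+4F$.*

Both algorithms in Lemma 7 open all of $R(F)$. By part (a), every point x has a center within distance $h_x$ from the moment it is served. Routing each point through its leader gives
$$\mathrm{Cost}\le\Delta+3F\Xi_0.\tag{3}$$

The remaining lemmas assume (1) and $\mathrm{OPT}<kF$. The first says that the forecasts are accurate.

**Lemma 9.** *There is an event $\mathcal G$ with $\Pr[\mathcal G^c]\le\delta^2$ and $\mathbb E[Z(\delta F)\mathbf 1\{\mathcal G^c\}]\le\mathrm{OPT}/F$, on which*
$$|\widehat N_j(g)-N(g)|\le\tfrac12\,4^{-j}(N(g)+k)\quad\text{for all }1\le j\le J\text{ and }g\in[\delta F,F].$$

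It follows that the chosen speeds nearly use up the budget. Write $g^*=g_{j^*}$ for the final speed.

**Lemma 10.** *Almost surely on $\mathcal G$, the following hold. If $g^*<F$, then $N(g^*)\le k$. If $0\le j\le j^*$ and $g_j>\delta F$, then $N(g_j)\ge(1-3\cdot4^{-j})k$.*

To bound the cost, let $U_j=U(g_j)$ and $\Psi_j=\sum_{K:\,y_K\notin R(g_j)}\xi_K$, and set
$$\Gamma=g^*\Psi_{j^*}+\delta F\sum_{j=0}^{j^*-1}\big(\Psi_j+(j+2)U_j\big)+\sum_{c\text{ receives a claim}}h_c.$$

**Lemma 11.** *Without the cap, Algorithm 2 has expected cost $O(\mathrm{OPT}+\mathbb E\Gamma)$.*

**Lemma 12.** *$\mathbb E\Gamma=O(J\cdot\mathrm{OPT}+\delta kF)$.*

*Proof of Lemma 7.* Part (a) follows from Lemma 8, (2) and (3).

For part (b), first suppose $\mathrm{OPT}\ge kF$. The cap gives $|C|-k\le N(F)\le k+Z(F)$, and the right side has mean at most $5\,\mathrm{OPT}/F$. By (3), the expected cost is at most $5\,\mathrm{OPT}$.

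Now suppose $\mathrm{OPT}<kF$. Charge each center to itself if it was a seed on arrival, and otherwise to the holder of a claim it discharged. Claim holders were not seeds on arrival, and each has only one claim. So no point is charged twice, and $|C|\le N(g^*)$.

By Lemmas 8(b) and 10, $(|C|-k)_+$ is at most $Z(F)$ on $\mathcal G$, and at most $Z(\delta F)$ always. Lemmas 8(c) and 9 now give $\mathbb E(|C|-k)_+\le5\,\mathrm{OPT}/F$.

On $\mathcal G$ the cap suppresses nothing, because either $g^*=F$ or even the uncapped algorithm opens at most k centers. Off $\mathcal G$ we use (3). By (2) and Cauchy–Schwarz, this event contributes at most $2\,\mathrm{OPT}+3\sqrt2\,\delta kF$ to the expected cost. Lemmas 11 and 12 complete the proof. □

## A CONCLUSION AND OPEN PROBLEMS

We have determined the optimal ratio for both objectives when the algorithm knows $\mu$ and n. Two cases remain open. For k-median with unknown n and large k, the ratio lies between $\Omega(1/\sqrt\epsilon)$ and $O(1/\epsilon)$. Also, our lower bounds use exchangeable distributions that are not i.i.d., so i.i.d. inputs may admit better ratios.

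## B LOWER BOUNDS FOR ALGORITHMS WITH (1+ε)k CENTERS

**Theorem 13.** *Let $k\ge2$ and $\epsilon\in(0,1/2]$. Suppose a randomized algorithm, given $\mu$, n and the metric space, is $(\alpha,1+\epsilon)$-competitive on all exchangeable distributions.*

*(a) For k-center, $\alpha=\Omega(1/\epsilon)$.*

*(b) For k-median, $\alpha=\Omega\big(\log\frac1\epsilon+\frac1{\epsilon\log k}\big)$.*

*(c) For k-median, if the algorithm is not given n, then $\alpha=\Omega(1/\sqrt\epsilon)$.*

Since $\alpha\ge1$, we may assume that $\epsilon$ is below a small absolute constant. Put $c=10^{-5}$ and $W=c/\epsilon\ge2$.

Each metric below has some *near* locations at pairwise distance w. It also has $k+1$ *remote* locations, each at distance $H=\max(w,\alpha/\epsilon)$ from all other locations. We always tell the algorithm that $\mu=1$. Let Q be the number of near locations that receive a center. We first show that the guarantee constrains the algorithm even on distributions with a different mean.

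**Lemma 14.** *Let $\mathcal D$ be exchangeable with $n>k$ and $\mathbb E[\mathrm{OPT}]=\nu$. On $\mathcal D$,*
$$\mathbb E[\mathrm{Cost}]\le\alpha(2+\nu),\qquad \mathbb E|C|\le k+2\epsilon k(2+\nu).$$
*If also $\nu\le W$ and every input contains a near location and $k-1$ remote locations, then $\mathbb E(Q-1)_+\le6ck$.*

*Proof.* Let $\lambda=1/(2+\nu)$, and form the following mixture.

- With probability $\lambda$, draw from $\mathcal D$.
- With probability $2\lambda/H$, use all $k+1$ remote locations, one of them exactly once. Here $\mathrm{OPT}=H$.
- Otherwise, use exactly k remote locations. Here $\mathrm{OPT}=0$.

The last two inputs have n points in random order. The mixture is exchangeable with mean optimum $\lambda\nu+2\lambda=1$, so the cost bound follows.

On the last two inputs, opening fewer than k centers costs at least H. In the mixture this has probability at most $\alpha/H\le\epsilon$. Thus $(1+\epsilon)k\ge\lambda\,\mathbb E_{\mathcal D}|C|+(1-\lambda-\epsilon)k$, which is the second bound.

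Under the last hypothesis, $(Q-1)_+\le|C|-k+k\mathbf 1\{\mathrm{Cost}\ge H\}$. By the first two bounds and Markov's inequality, the mean is at most $3\epsilon k(2+\nu)\le6ck$. □

The next lemma gives two laws for the multiplicity of a location that a short prefix cannot distinguish. The *p-thinning* of a law $\pi$ is the law of $\mathrm{Bin}(b,p)$ with $b\sim\pi$.

**Lemma 15.** *For every integer $L\ge2$ there are laws $\pi^0,\pi^1$ on $\{0,\dots,L^2\}$ with $\pi^0(0)\ge1/8$ and $\pi^1(0)=0$, whose $\frac1{12L}$-thinnings are within total variation distance $2^{-L}$.*

*Proof.* Following Špalek (2008), let $A=\{0,2\}\cup\{i^2:1\le i\le L\}$, and put $\omega_b=\prod_{a\in A\setminus\{b\}}(a-b)^{-1}$ for $b\in A$. Up to a common sign these are divided-difference weights, so they annihilate all polynomials of degree at most L. We have $\omega_0>0$ and
$$\frac{|\omega_{i^2}|}{\omega_0}=\frac{4(L!)^2}{|i^2-2|(L-i)!(L+i)!}\le\frac4{|i^2-2|},\qquad \frac{|\omega_2|}{\omega_0}=\prod_{i=2}^L\Big(1+\frac2{i^2-2}\Big).$$
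Since $\sum_{i\ge3}1/(i^2-2)\le1/2$, we get $\|\omega\|_1\le(1+8+2e)\omega_0\le15\omega_0$. Let $\pi^0$ and $\pi^1$ be the normalized positive and negative parts of $\omega$. Then $\pi^0(0)\ge2/15$ and $\pi^1(0)=0$.

For $p=1/(12L)$, the generating functions of the two thinnings differ by
$$\sum_{l>L}p^l(z-1)^l\sum_b(\pi^0(b)-\pi^1(b))\binom bl.$$
For $l>L$ we have $\binom bl\le(eL)^l$. So the coefficients of this polynomial have absolute sum at most $2\sum_{l>L}(2epL)^l\le2\cdot2^{-L}$. □

*Proof of Theorem 13.* All inputs are presented in random order. For the analysis, we generate the order from independent uniform times in $(0,1)$.

**Part (a).** Let $w=W$. Take M copies of each of k near locations, and one copy of each of $k-1$ remote locations. Then $\mathrm{OPT}\le W$, and Lemma 14 gives $\Pr[Q=k]\le12c$. For large M, all near locations appear before any remote one with probability at least 0.9. So with probability at least 1/2, the algorithm pays W before it sees a remote point.

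Now replace the remote points by further copies of a near location. The two runs agree until the first replaced point, and the new input has $\mathrm{OPT}=0$. Lemma 14 gives $W/2\le2\alpha$.

**Part (b), the term $1/(\epsilon\log k)$.** Let $L=\lceil\log_2(1000k)\rceil$, $p=1/(12L)$ and $r=\lceil(k-1)/16\rceil\ge k/32$. Let M be large and $w=W/(rM)$. For $\theta\in\{0,1\}$, an input from $\mathcal D_\theta$ consists of:

- $k-1$ remote locations, with independent multiplicities drawn from $\pi^\theta$;
- r near locations, with M copies each;
- one more near location, which pads the input to a very large fixed length n.

Under $\mathcal D_1$, all $k-1$ remote locations occur and $\mathrm{OPT}\le W$. Lemma 14 gives $\Pr[Q-1>r/2]\le384c<0.004$. For large M, with probability at least 0.999, every near location has at least $pM/2$ arrivals by time p. So with probability at least 0.995, the cost paid by time p is at least $(r/2)(pM/2)w=pW/4$.

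The law of the prefix up to time p is determined by the law of its counts at each location. The remote counts under $\mathcal D_0$ and $\mathcal D_1$ are within total variation distance $k2^{-L}\le0.001$. Given any remote multiplicities, the padding count is within $o(1)$ of $\mathrm{Bin}(n,p)$ in total variation as $n\to\infty$. Hence under $\mathcal D_0$, the cost is at least $pW/4$ with probability at least 0.99.

Under $\mathcal D_0$, the number of zero multiplicities lies in $[0,k-1]$ and has mean at least $(k-1)/8$. It is therefore at least r with probability at least 1/16. Conditioning on this event gives an exchangeable distribution with $\mathrm{OPT}=0$ and expected cost at least $pW/8$. Lemma 14 yields $\alpha\ge pW/16=\Omega(1/(\epsilon\log k))$.

**Part (b), the term $\log(1/\epsilon)$.** If $\epsilon<1/k$, the previous bound already implies this one. So assume $\epsilon k\ge1$. Put $r=\lceil100\epsilon k\rceil$, $w=1/r$ and $m=\lfloor\frac12\log_2(1/\epsilon)\rfloor$. We may assume $\alpha\le m$.

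Take $k+r$ near locations. A uniformly random k of them are *heavy* and have m copies each. The others are *singletons* and have one copy. Then $\mathrm{OPT}\le1$, so Lemma 14 gives $\mathbb E[\mathrm{Cost}]\le3\alpha$ and $\mathbb E|C|\le k+0.06r$. Say that a location is *rejected* if its first copy is not opened. Each rejection costs w, so there are at most $3mr$ rejections in expectation.

Call a step *ambiguous* if at least $h=k\sqrt\epsilon/2$ heavy locations are unseen just before it. The number unseen at time 1/2 is binomial with mean at least $2h\ge\epsilon^{-1/2}$. For small $\epsilon$, all steps before time 1/2 are thus ambiguous with probability at least 0.99. Hence at least $0.49r$ singletons arrive at ambiguous steps in expectation.

Condition on the history before an ambiguous step, including the types of all locations seen so far. Condition also on the step showing a particular new location. By symmetry, that location is a singleton with probability at most $r/h$, and the algorithm's decision is conditionally independent of its type. So the expected number of singletons rejected at ambiguous steps is at most
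$$(r/h)\cdot3mr\le606\,m\sqrt\epsilon\,r\le0.01r.$$

In expectation, then, at least $0.48r$ singletons are opened, and so at least $0.42r$ heavy locations never receive a center. Each of those costs $m/r$, which gives $3\alpha\ge0.42m$.

**Part (c).** Use the first multiset from part (a), with M large and $w=W/n$. Its k-median optimum is at most W. By Lemma 14, with probability at least 0.99, at least $(k-1)/2\ge k/4$ near locations never receive a center.

Let $n'=\lfloor\sqrt\epsilon\,n\rfloor$. With probability tending to one as M grows, every near location appears at least $n'/(2k)$ times among the first $n'$ arrivals. The expected cost on this prefix is therefore $\Omega(n'w)=\Omega(1/\sqrt\epsilon)$.

The prefix is itself an exchangeable input, and an algorithm that does not know n treats it in the same way. Suppose it contains j remote points. Opening those and the $k-j$ most frequent near locations costs at most $jn'w/k$. Since $\mathbb Ej\le kn'/n$, the mean optimum of the prefix is at most $\epsilon W=c$. Lemma 14 bounds the expected cost on the prefix by $3\alpha$. □

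## C DEFERRED PROOFS FROM SECTION 4

*Proof of Lemma 6.* We use the classical method of interpolating a bounded analytic function with a Blaschke product.

Evaluating f at $q=1/(b+1)$ and using monotonicity gives $w_b\le e(b+1)f(1)$. For complex z with $\operatorname{Re}z\ge0$, put $q=3/(z+2)$ and $\Phi(z)=q^3f(q)$. Then
$$1-|1-q|^2=|q|^2\big(2\operatorname{Re}(1/q)-1\big)\ge|q|^2/3,$$
so $1-|1-q|\ge|q|^2/6$. Hence
$$|\Phi(z)|\le\frac{e f(1)|q|^4}{(1-|1-q|)^2}\le100f(1).$$

Let $z_i=\frac3p(1+\frac iL)$, $q_i=3/(z_i+2)\le p$ and $B(z)=\prod_{i=1}^L\frac{z_i-z}{z_i+z}$. We have $|B|=1$ on the imaginary axis, and $0<B(1)\le\exp(-2\sum_i1/z_i)\le e^{-Lp/3}$.

The rational function $2\Phi(z)/(B(z)(z^2-1))$ is $O(|z|^{-2})$ at infinity. The residue theorem on the right half-plane gives
$$\left|\frac{\Phi(1)}{B(1)}+\sum_i\frac{2\Phi(z_i)}{B'(z_i)(z_i^2-1)}\right|\le\frac{100f(1)}{2\pi}\int_{-\infty}^\infty\frac{2\,dy}{1+y^2}=100f(1).$$
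Since $\Phi(1)=f(1)$, the error bound holds with $\lambda_i=-2q_i^3B(1)/(B'(z_i)(z_i^2-1))$. Finally,
$$|\lambda_i|\le\frac{4z_i}{z_i^2-1}\prod_{l\ne i}\frac{z_l+z_i}{|z_l-z_i|}\le\frac{2(4L)^{L-1}}{(i-1)!(L-i)!}.$$
These bounds sum to $2(8L)^{L-1}/(L-1)!\le(8e)^L\le22^L$. □

*Proof of Lemma 8.* (a) Starting from x, repeatedly move to a covering point until a seed is reached. Times decrease along the way. The steps that use condition 1 have total length at most $gt_x$. At most one step uses condition 2, and its length is at most $2gt_x$.

(b) For a cluster K, let $A_K=(R(g)\cap K)\cup\{y_K\}$. For distinct $x\in A_K$ and $x'\in K$, we have
$$t_x<t_{x'}+d(x,x')/g.\tag{4}$$
Indeed, either $t_x<t_{x'}$, or x is a seed and so is not covered by $x'$.

Let $x_0$ be the member of $A_K$ listed first, and let x be any other member. Every point listed before x is within $2r_x$ of x. Applying (4) to x and the point attaining $\bar t_x$ gives $t_x<\bar t_x+2r_x/g$. Applying it to $x_0$ and x gives $\bar t_x\le t_{x_0}<t_x+2r_x/g$. So x is g-noisy. Summing over clusters, $N(g)+U(g)=\sum_K|A_K|\le k+Z(g)$.

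(c) Reveal the times in list order. Given the times revealed before it, x is g-noisy with probability at most $4r_x/g$. This bounds the mean. It also gives $\mathbb Ee^{Z(g)}\le e^{4(e-1)\mathrm{OPT}/g}$, and hence $\mathbb E(Z(g)-7\,\mathrm{OPT}/g)_+\le1$.

Let $b_i=2^i\delta F$ for $0\le i\le J$. Since Z is nonincreasing,
$$Z^*\le\max_i2b_iZ(b_i)\le14\,\mathrm{OPT}+2\sum_ib_i\big(Z(b_i)-7\,\mathrm{OPT}/b_i\big)_+.$$
Take expectations and use $\sum_ib_i\le2F$. □

*Proof of Lemma 9.* Write $D_x=d(x,S)$. A late point x is a seed exactly when $D_x>2gt_x$ and no other late y has $d(x,y)\le g(t_x-t_y)$. Given S, the pairs $(t_x,t'_x)$ of the late points are independent and uniform on $(\sigma,1)^2$.

By the *statistics* we mean the $JL+1$ functions $g\mapsto|R(g)\setminus S|$ and $g\mapsto Y(q_{ji},g)$ on $[\delta F,F]$. Each is nonincreasing.

**Means.** Let $f(q,g)=\mathbb E[Y(q,g)\mid S]$. Then $f(1,g)$ is also the conditional mean of $|R(g)\setminus S|$. Conditioning on the shadow times shows that $f(q,g)=q\sum_bw_b(1-q)^b$ with $w_b\ge0$.

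Put $\theta_x=\min\{1,(D_x/(2g)-\sigma)_+/(1-\sigma)\}$ and $e_{xy}=d(x,y)/(g(1-\sigma))$. With x and y ranging over late points,
$$f(q,g)=\sum_x\int_0^{\theta_x}q\prod_{y\ne x}\big(1-q(u-e_{xy})_+\big)\,du=\sum_x\int_0^{q\theta_x}\prod_{y\ne x}\big(1-(v-qe_{xy})_+\big)\,dv.$$
The last expression is nondecreasing in q and continuous in g. In particular, Lemma 6 applies to $f(\cdot,g)$.

**Few points matter.** Let $\kappa=\sigma\delta F$, and call x *exposed* if $D_x>2\kappa$. The statistics count only exposed points. Call S *regular* if there are at most $k^{1.2}$ exposed points, and each exposed x has at most $k^{0.1}$ points at distance less than $D_x$.

Let $n_x$ count the points within distance $2\kappa$ of x. At most $\mathrm{OPT}/\kappa\le k/(\sigma\delta)$ points have $r_x>\kappa$. If a cluster has m points with $r_x\le\kappa$, each of them has $n_x\ge m$. Since $me^{-\sigma m/2}\le1/\sigma$,
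$$\sum_xe^{-\sigma n_x/2}\le2k/(\sigma\delta)=2k^{1.05}/\delta.$$

A point x is exposed with probability at most $e^{-\sigma n_x}$. If more than $k^{0.1}$ points are closer to x than $D_x$, then its $\lceil k^{0.1}\rceil$ nearest points are all late. This has probability at most $e^{-k^{0.05}}$. The two events together have probability at most $e^{-\sigma n_x/2}e^{-k^{0.05}/2}$, the geometric mean of the two bounds. By Markov's inequality and a union bound, S is irregular with probability at most $3k^{-0.15}/\delta$.

**Concentration.** Fix a regular S. At a fixed g, each statistic is a sum of indicators, one for each exposed x. The indicator of x depends only on the pairs $(t_y,t'_y)$ with $d(x,y)<D_x/2$. We say that these points y *influence* x. Each exposed x is influenced by at most $k^{0.1}$ points.

Conversely, among the exposed points that a given y influences, let x have the largest $D_x$. All of them are at distance less than $D_x$ from x, so their number $c_y$ is at most $k^{0.1}$. Thus $\sum_yc_y^2\le k^{0.1}\sum_yc_y\le k^{1.4}$.

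McDiarmid's inequality (1989) says that a function of independent variables with bounded differences $c_y$ deviates from its mean by more than t with probability at most $2\exp(-2t^2/\sum_yc_y^2)$. For $t=k^{3/4}$, this is at most $2e^{-2k^{0.1}}$.

The mean of each statistic is continuous and monotone in g, with values in $[0,k^{1.2}]$. So we can choose at most k values of g, including both endpoints, whose consecutive means differ by at most $k^{3/4}$. We take a union bound over these values and use monotonicity between them.

For $a\in\{2,3\}$, let $\mathcal G_a$ be the event that S is regular and every statistic is within $ak^{3/4}$ of its conditional mean for all g. We have shown that $\Pr[\mathcal G_2^c]\le4k^{-0.15}/\delta\le\sigma\delta^2$. Set $\mathcal G=\mathcal G_3\supseteq\mathcal G_2$.

**Accuracy.** On $\mathcal G$ we have $f(1,g)\le N(g)+k$. Lemma 6 and $L\delta\ge30$ give
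$$|\widehat N_j(g)-N(g)|\le3k^{3/4}(k^{0.1}+1)+100e^{-10j}(N(g)+k).$$
The first term is at most $\delta^2k/4\le4^{-j}k/4$. The second is at most $4^{-j}(N(g)+k)/4$.

**Noise on the failure event.** Fix x. Let $\mathcal B_x$ be the event, determined by all variables except $t_x$, that $\mathcal G$ fails for some value of $t_x$. There are two cases.

- If that value is at most $\sigma$, then $\mathcal G$ fails for all $t_x\le\sigma$, since it depends on the early points only through the set S.
- If that value exceeds $\sigma$, then $\mathcal G_2$ fails for all $t_x>\sigma$. Indeed, changing a late time preserves S, and for regular S it moves each statistic by at most $k^{0.1}$.

Since $\sigma\le1/2$, it follows that $\sigma\Pr[\mathcal B_x]\le\Pr[\mathcal G_2^c]$, so $\Pr[\mathcal B_x]\le\delta^2$. Given all variables except $t_x$, the point x is $\delta F$-noisy with probability at most $4r_x/(\delta F)$. Summing over x gives
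$$\mathbb E[Z(\delta F)\mathbf 1\{\mathcal G^c\}]\le4\delta\,\mathrm{OPT}/F\le\mathrm{OPT}/F.\qquad\square$$

*Proof of Lemma 10.* Fix $j\ge1$ and let $\eta=4^{-j}$. By Lemma 9, a speed g that passes the test $\widehat N_j(g)\le(1-\eta)k$ has $N(g)\le k$. A speed that fails it has $N(g)\ge(1-2\eta)k$.

If $g^*<F$, then $g^*$ passed the test at some checkpoint. This proves the first statement.

The second statement is trivial for $j=0$. For $j\ge1$, every $g\in[\delta F,g_j)$ fails the test at $T_j$. Almost surely, all jumps of N at positive speeds have size one, because two simultaneous jumps would impose one of finitely many nontrivial linear relations on the times. Hence $N(g_j)\ge(1-2\eta)k-1\ge(1-3\eta)k$. □

*Proof of Lemma 11.* For $j<j^*$, *phase j* is the interval $[T_j,T_{j+1})$. The *last phase* is $[T_{j^*},1)$.

For a cluster K, let $s_K$ be the first time at or after $\tau_K$ at which $y_K$ is a seed at the current speed or the speed is frozen. If $y_K$ is a seed at that time, put $c_K=y_K$. Otherwise $y_K\notin R(g^*)$, and we let $c_K\in R(g^*)$ be a seed for $y_K$ given by Lemma 8(a). Then $s_K$ is a stopping time, $c_K$ is determined at time $s_K$, and
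$$\sum_K\sum_{x\in K}d(x,c_K)\le\Delta+3g^*\Psi_{j^*}.\tag{5}$$
The point $c_K$ was either opened on arrival or given a claim by time $s_K$.

Given the history up to a stopping time s, the remaining points have independent uniform times on $(s,1)$. We use this fact repeatedly, and split the points into three groups.

**Leaders.** An unopened leader arriving in phase $j<j^*$ is counted in $U_j$ and pays at most $3FT_{j+1}$.

An unopened leader arriving in the last phase is counted in $U_{j^*}$, and so also in $U_{j^*-1}$. It pays at most $3g^*\tau_K+3FT_{j^*}$, because $c_K$ is either open or arrived before $T_{j^*}$. Since $T_{j+1}\le(j+2)\delta$, the leaders pay $O(\Gamma)$ in total.

**Other points of K arriving before $s_K$.** Such a point x arrives in a phase $j<j^*$ with $y_K\notin R(g_j)$. It pays at most $d(x,y_K)+3F\tau_K$.

The event $\{j<j^*,\ y_K\notin R(g_j)\}$ is determined at time $\max(\tau_K,T_j)$. Given the history up to that time, each remaining point arrives in phase j with probability at most $4\delta$. The expected cost of this group is therefore at most $\mathbb E[\Delta+12\delta F\sum_{j<j^*}\Psi_j]$.

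**Points of K arriving after $s_K$.** Write $c=c_K$. If c was opened on arrival, such a point x pays at most $d(x,c)$. Otherwise, let $e_c$ be the time at which the claim of c is discharged, or 1 if it never is. Then x pays at most
$$2d(x,c)+h_c\mathbf 1\{h_c(t_x-a_c)<d(x,c)\}+\big(h_c(e_c-a_c)-d(x,c)\big)_+.\tag{6}$$
To see this, suppose first that the indicator is one. Then x can use the center within $h_c$ of c. If the indicator is zero, then $e_c\le t_x$, and x can use the center opened within $h_c(e_c-a_c)$ of c.

Given the history up to $s_K$, the middle term of (6) has mean at most $4d(x,c)$. This is immediate if $d(x,c)\ge h_c/4$. Otherwise the indicator requires $t_x<a_c+1/4\le1/2$. So it vanishes unless $s_K<1/2$, and in that case it has probability at most $2d(x,c)/h_c$. By (5), the first two terms of (6) contribute $O(\mathrm{OPT}+\mathbb E\Gamma)$ in total.

For the last term, fix a claim c and condition on the history up to $a_c$. Summing over *all* points that have not yet arrived, define
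$$\Lambda(t)=\sum_x\big(t-a_c-d(x,c)/h_c\big)_+.$$
The last terms of (6) that involve c add up to at most $h_c\Lambda(e_c)$. For $a_c\le t<1$, independence gives $\Pr[e_c>t]\le e^{-\Lambda(t)}$. The function $\Lambda$ is continuous and nondecreasing, with $\Lambda(a_c)=0$. So $\Pr[\Lambda(e_c)>u]\le e^{-u}$ for all $u\ge0$, and $\mathbb E\Lambda(e_c)\le1$. Over all claims, these terms contribute at most $\mathbb E\sum_ch_c\le\mathbb E\Gamma$. □

*Proof of Lemma 12.* Put $V_j=\Xi_j+9(j+1)4^{-j}k$. By (2), $\mathbb E\sum_j2^jV_j=O(k)$.

First suppose $\mathcal G$ holds. If $g_j>\delta F$, Lemmas 8(b) and 10 give $U_j\le3\cdot4^{-j}k+Z^*/g_j$. Since $\Psi_j\le2jU_j+\Xi_j$, we obtain
$$\Psi_j+(j+2)U_j\le V_j+5JZ^*/g_j.\tag{7}$$
We now bound the three terms of $\Gamma$.

- If $g^*=\delta F$, the first term is at most $\delta FV_0$. Otherwise, (7) and $g^*\le2^{j^*}\delta F$ bound it by $2^{j^*}\delta FV_{j^*}+5JZ^*$.
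- For $j<j^*$ we have $g_j>2^j\delta F$. By (7), the second term is at most $\delta F\sum_jV_j+10JZ^*$.
- If any claim is issued, then $g^*<F$. The claim holders that arrived in phase j lie in $R(g^*)\setminus R(g_j)$, so Lemma 10 bounds their number by $3\cdot4^{-j}k$. Each has $h_c\le3(j+2)\delta F$. The third term is thus at most $2\delta F\sum_jV_j$.

Therefore $\Gamma\le4\delta F\sum_j2^jV_j+15JZ^*$ on $\mathcal G$.

On every outcome, $\Psi_j\le\Xi_0$ and $U_j\le k$. There are at most $N(\delta F)\le k+Z^*/(\delta F)$ claims, each with $h_c\le3(J+1)\delta F$. Since $J^2\delta=O(1)$, this gives $\Gamma=O(F\Xi_0+kF+JZ^*)$. By (2), Cauchy–Schwarz and $\Pr[\mathcal G^c]\le\delta^2$, the event $\mathcal G^c$ contributes $O(\delta kF+J\,\mathbb EZ^*)$ to $\mathbb E\Gamma$.

Combining the two cases, $\mathbb E\Gamma=O(\delta kF+J\,\mathbb EZ^*)$. Lemma 8(c) and $J\le\delta k$ complete the proof. □
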